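\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{Complexity lower bounds in model order reduction\\ for stochastic bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how close efficiently computable reduced models and error bounds can come to the optimum for stochastic bilinear systems. As in Redmann's $L^2$-error bound for balanced truncation (BT), the error is measured relative to $\|u\|\exp(0.5\|u\|^2)$, where $u$ is the control. For deterministic linear systems of order $n$, BT and its bound are optimal up to the factor $2n$. We prove that such a guarantee is out of reach in the bilinear case, even with one input, one output and no noise. Let $a,b\ge0$ and $a+b<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method attains the optimal error of order $r$ up to the factor $2^{n^b}$, even if it may use $n^ar$ states, and no polynomial-time error bound is tight up to this factor. Under the exponential time hypothesis, this remains true if the method may replace $0.5$ by any larger constant. We also show that the best bound obtainable through the choice of the reachability Gramian is NP-hard to approximate within any constant factor. For reachable systems, a Gramian of minimal determinant comes within $\sqrt n$ of it.
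\end{abstract}

\section{Introduction}

Diffusion, transport and reaction processes are often steered through a coefficient of a partial differential equation, and this coefficient may also be perturbed by noise. A spatial discretization then produces a stochastic differential equation of very large dimension in which the control multiplies the state.

Model order reduction (MOR) replaces such an equation by a small one. A method is usually judged by an upper bound for its output error. For linear systems one knows more, namely that no other small model is much better than the bound predicts. We study whether this second type of guarantee is possible for bilinear systems.

\subsection{Setting}

Following \cite{Red20}, we consider
\begin{equation}\label{sys}
\begin{aligned}
dx(t)&=\Big[Ax(t)+Bu(t)+\sum_{k=1}^mN_kx(t)u_k(t)\Big]dt+\sum_{i=1}^vH_ix(t-)\,dM_i(t),\\
y(t)&=Cx(t),\qquad x(0)=0,
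\end{aligned}
\end{equation}
with state in $\mathbb R^n$. The control $u$ is deterministic and square integrable, and $M$ is a square integrable L\'evy process with mean zero and covariance matrix $(k_{ij})$. The standing assumption is
\begin{equation}\label{stab}
\lambda\Big(A\otimes I+I\otimes A+\sum_kN_k\otimes N_k+\sum_{i,j}k_{ij}H_i\otimes H_j\Big)\subset\mathbb C_- .
\end{equation}
Let $\cL(X)=A^TX+XA+\sum_kN_k^TXN_k+\sum_{i,j}k_{ij}H_i^TXH_j$. A reachability Gramian $P>0$ and the observability Gramian $Q$ are given by
\begin{equation}\label{gram}
\cL(P^{-1})\le-P^{-1}BB^TP^{-1},\qquad \cL(Q)=-C^TC .
\end{equation}
The Hankel singular values (HSVs) $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PQ$. We write $\tau_r=\tau_r(P)=\sigma_{r+1}+\dots+\sigma_n$.

A reduced order model (ROM) is any system of the form \eqref{sys}, with coefficients $\hat A,\hat B,\dots$ and output $\hat y$. For $\theta>0$, we measure its error by
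\begin{equation}\label{err}
\cE_\theta=\sup_{T>0,\ u\ne0}\ \frac{\big(\mathbb E\|y-\hat y\|^2_{L^2_T}\big)^{1/2}}{\|u\|_{L^2_T}\exp\big(\theta\|u\|^2_{L^2_T}\big)},\qquad L^2_T=L^2(0,T).
\end{equation}
Let $\cE_\theta^*(r)$ be the infimum of $\cE_\theta$ over all ROMs of order at most $r$, where order zero means $\hat y=0$. Redmann \cite[Theorem 1.1]{Red20} proved that, if $Q>0$, balanced truncation (BT) to order $r$ satisfies
\begin{equation}\label{redbound}
\cE_{1/2}\le2\tau_r .
\end{equation}

\paragraph{Linear case ($N_k=0$)}
Without noise, $\cE_\theta$ is the $\mathcal H_\infty$-error. With the classical Gramians, one has $\sigma_{r+1}\le\cE^*_\theta(r)\le2\tau_r$, see \cite{Enns,Glover}. Thus BT and its bound are optimal up to the factor $2(n-r)$. For systems with noise, the Gramians \eqref{gram} and the bound $2\tau_r$ go back to Benner, Damm and Rodriguez Cruz \cite{BDR}. Since $P$ only solves an inequality, it is not unique, and the bound depends on its choice.

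\paragraph{Deterministic bilinear case ($H_i=0$)}
Here, a bound by the truncated HSVs was first obtained for pointwise bounded controls \cite{Red18}, and \eqref{redbound} removed this restriction. Later results include bounds in terms of Hankel operators \cite{BH} and extensions to non-zero initial states \cite{RPD} and to quadratic bilinear systems \cite{Red26}. In \cite{Red21}, the $L^\infty$-error is bounded by the $\mathcal H_2$-error times the weight in \eqref{redbound}, which supports $\mathcal H_2$-optimal methods such as \cite{BB}. These are upper bounds. They leave open how far the output error of the ROM can be from the optimal one.

\paragraph{Complexity results}
Maximizing a product of matrices over a finite alphabet is hard in many forms. Examples are unobserved Markov decision problems \cite{PT}, the joint spectral radius \cite{TB} and the most probable string of a hidden Markov model \cite{LP}. In continuous time, stability under switching is NP-hard \cite{GO} and was recently shown to be undecidable \cite{Sw}. These results are the closest to ours, but they concern the analysis of a given system. We are not aware of an inapproximability result for bilinear MOR.

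\subsection{Outline of the paper and main result}

In Section \ref{sec:out}, we realize the maximum of a matrix product as the worst-case output of a single-input bilinear system. In Section \ref{sec:low}, we show that the poles of a nearly optimal ROM carry enough information to solve the subset sum problem. This gives our main result. Algorithms are deterministic and work with rational data. The exponential time hypothesis (ETH) states that, for some $c_0>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{c_0s})$.

\begin{thm}\label{main}
Let $0<\theta\le\theta'$ be rational. Assume $\mathrm P\ne\mathrm{NP}$ if $\theta=\theta'$, and assume ETH if $\theta<\theta'$. Consider systems \eqref{sys} with one input, one output, no noise and rational coefficients that satisfy \eqref{stab}.
\begin{enumerate}
\item[(i)] Let $a,b\ge0$ and $a+b<1$. No polynomial-time algorithm computes, for every such system and every $r<n$, a ROM of order at most $n^ar$ with
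\[\cE_{\theta'}\le2^{n^b}\,\cE^*_\theta(r).\]
\item[(ii)] Let $0\le b,c<1$. No polynomial-time algorithm computes, for every such system, a number $\mathcal B$ with
\[\cE^*_{\theta'}(\lfloor cn\rfloor)\le\mathcal B\le2^{n^b}\,\cE^*_\theta(0).\]
\end{enumerate}
\end{thm}

For $\theta=\theta'=1/2$, Theorem \ref{main} limits every efficient improvement of \eqref{redbound}. Whatever replaces BT, and whatever replaces the HSVs, misses the optimum by an almost exponential factor on some systems. By (ii), it is even hard to tell a system with negligible output from one that cannot be reduced by one percent. The case $\theta<\theta'$ shows that it does not help to accept a larger exponent, as one does when the bilinear term is rescaled by a fixed factor \cite[Remark 1]{Red21}.

Section \ref{sec:gram} treats the freedom in the choice of $P$. It also shows that noise alone behaves differently. For reachable linear systems with Wiener noise and adapted controls, one convex optimization problem gives a Gramian whose bound is optimal up to the factor $2n$.

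Several tools in our reduction are known. We use the amplification of a gap by repeated matrix products \cite{TB}, fingerprints modulo primes \cite{Frei}, the grouping of variables under ETH \cite{PW}, and list pruning as for membership comparable sets \cite{Ogi}. What we add is an almost lossless embedding into time-invariant systems with arbitrary $L^2$ controls, and the passage from ROMs to solutions.

\section{Output estimates for a cascade system}\label{sec:out}

Let $q\ge2$ and $\ell,d,L\ge1$ be integers and $W=\{0,\dots,q-1\}$. Let $\alpha,\beta\in\mathbb R^d$ and $G_{i,w}\in\mathbb R^{d\times d}$ ($1\le i\le\ell$, $w\in W$) have nonnegative entries. We set
\[
f(w_1,\dots,w_\ell)=\beta^TG_{\ell,w_\ell}\cdots G_{1,w_1}\alpha,\qquad f_*=\max_{W^\ell}f .
\]
We construct a system whose worst-case response is essentially a known multiple of $f_*^L$. A control selects a letter by placing its energy in one of $q$ time windows. As the system is time-invariant, the windows are generated by a long chain of first order lags. In this section, $\|u\|$ denotes the norm of $L^2(0,\infty)$, and
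\[
\nu=16q\ell^3,\qquad D=q\ell\nu+1,\qquad k=\ell L,\qquad \Gamma=(\nu/k)^k .
\]

\subsection{The cascade}

A \emph{block} maps a scalar signal $g_-$ to a scalar state $g_+$. Its other states $x_{i,j,w,p}\in\mathbb R^d$ are indexed by $1\le i\le\ell$, $1\le j\le q\nu$, a letter $w\in W$ and a counter $p\in\{0,1,2\}$. They satisfy
\begin{equation}\label{block}
\begin{aligned}
\dot x_{i,j,w,p}&=-x_{i,j,w,p}+x_{i,j-1,w,p}+p\,\mathbf 1_{\{w\nu<j\le(w+1)\nu\}}\,x_{i,j,w,p-1}\,u,\\
\dot g_+&=-g_++\beta^T\varphi_\ell .
\end{aligned}
\end{equation}
The inflows are $x_{i,0,w,0}=\varphi_{i-1}$ and $x_{i,0,w,1}=x_{i,0,w,2}=0$, where
\[
\varphi_0=\alpha g_-,\qquad\varphi_i=\sum_{w\in W}G_{i,w}\,x_{i,q\nu,w,2}.
\]
The \emph{cascade} consists of the equation $\dot g_0=-g_0+u$ and $L$ identical blocks, the $\lambda$-th of which maps $g_{\lambda-1}$ to $g_\lambda$. It is a bilinear system of order
\begin{equation}\label{n0}
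n_0=(3q^2\ell\nu d+1)L+1 .
\end{equation}

We call each $g_\lambda$, and each pair $(i,j)$ in each block, a \emph{stage}. The drift matrix is $S-I$, where $S$ maps every stage to the next one. The bilinear coefficient $N$ preserves the stage and raises the counter. Both $S$ and $N$ have nonnegative entries. With $U(t',t)=\int_{t'}^tu$, iterated variation of constants gives the fundamental solution
\[
\Phi_u(t,t_0)=e^{-(t-t_0)}\sum_{j\ge0}\ \int_{t_0<t_1<\dots<t_j<t}e^{U(t_j,t)N}S\,e^{U(t_{j-1},t_j)N}S\cdots S\,e^{U(t_0,t_1)N}\,dt_1\cdots dt_j .
\]
Only the term $j=LD$ contributes to the entry $\Psi_u(t,t_0)$ that leads from $g_0$ to $g_L$.

Number the values of $i$ consecutively from $1$ to $k$ through all blocks. For given $t_1,\dots,t_{LD}$, let $I_{i,w}$ be the time interval spent in the stages $(i,j)$ with $w\nu<j\le(w+1)\nu$. These intervals are disjoint. In the first block, we have
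\begin{equation}\label{window}
I_{i,w}=(t_j,t_{j+\nu}),\qquad j=j(i,w):=1+((i-1)q+w)\nu .
\end{equation}
The counter of the letter $w$ only moves during $I_{i,w}$, and its passage from $0$ to $2$ produces the factor $(\int_{I_{i,w}}u)^2$. Hence,
\begin{equation}\label{kernel}
\Psi_u(t,t_0)=e^{-(t-t_0)}\int_{t_0<t_1<\dots<t_{LD}<t}\ \sum_{\mathbf w\in W^k}F(\mathbf w)\prod_{i=1}^k\Big(\int_{I_{i,w_i}}u\Big)^2dt_1\cdots dt_{LD},
\end{equation}
where $F(\mathbf w)$ is the product of the values of $f$ on the $L$ consecutive subwords of length $\ell$. The same formula with $L=1$ gives the entry from $g_{\lambda-1}$ to $g_\lambda$. Moreover, $g_L(t)=\int_0^t\Psi_u(t,t_0)u(t_0)\,dt_0$. Thus, $g_Lu$ is homogeneous of degree $2k+2$ in $u$.

\subsection{Upper estimate}

Let $E_i$ be the integral of $u^2$ over $\bigcup_wI_{i,w}$, so that $\sum_iE_i\le\|u\|^2$. By the inequalities of Cauchy--Schwarz and of the arithmetic and geometric means, the integrand in \eqref{kernel} is at most
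\[
f_*^L\prod_{i=1}^k\sum_{w\in W}\Big(\int_{I_{i,w}}u\Big)^2\le f_*^L\prod_{i=1}^kE_i\max_w|I_{i,w}|\le f_*^L\Big(\frac{\|u\|^2}k\Big)^k\prod_{i=1}^k\max_w|I_{i,w}| .
\]
Therefore, $0\le\Psi_u(t,t_0)\le f_*^L(\|u\|^2/k)^k\,\bar\Psi(t-t_0)$ with
\[
\bar\Psi(t)=e^{-t}\int_{0<t_1<\dots<t_{LD}<t}\ \prod_{i=1}^k\max_w|I_{i,w}|\ dt_1\cdots dt_{LD}.
\]
In $\int_0^\infty\bar\Psi(t)\,dt$, the increments $t_1,t_2-t_1,\dots,t-t_{LD}$ are independent standard exponential variables. So the lengths $|I_{i,w}|$ are independent with mean and variance $\nu$. This gives
\[
\mathbb E\max_w|I_{i,w}|\le\nu+\Big(\sum_w\mathbb E(|I_{i,w}|-\nu)^2\Big)^{1/2}=\nu+\sqrt{q\nu}\le\nu\Big(1+\frac1{4\ell}\Big),
\]
and hence $\|\bar\Psi\|_{L^1}\le2^L\nu^k$. Young's inequality bounds $\|g_L\|_{L^2}$, and the Cauchy--Schwarz inequality then yields
\begin{equation}\label{upper}
\|g_Lu\|_{L^1}\le(2f_*)^L\,\Gamma\,\|u\|^{2k+2}\qquad\text{for all }u\in L^2(0,\infty).
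\end{equation}

\subsection{Lower estimate}

Let $(w_1,\dots,w_\ell)$ maximize $f$. On $[0,D+1]$, let $u$ be the indicator function of the union of the intervals $(j_i,j_i+\nu)$, where $j_i=j(i,w_i)$. We bound the entry $\psi$ of $\Phi_u(D+1,0)$ that leads through one block. All terms in \eqref{kernel} are nonnegative, so
\[
\psi\ge e^{-(D+1)}\frac{(D+1)^D}{D!}\ f_*\ \mathbb E\prod_{i=1}^\ell\Big(\int_{I_{i,w_i}}u\Big)^2,
\]
where $t_1<\dots<t_D$ are now the order statistics of $D$ uniform points in $[0,D+1]$. They have mean $j$ and variance $j(D+1-j)/(D+2)\le(D+1)/4$. Since $\sqrt{D+1}\le5q\ell^2$, we get $\mathbb E|t_j-j|\le\frac52q\ell^2$. By \eqref{window},
\[
\frac1\nu\int_{I_{i,w_i}}u\ge\max\{0,1-\epsilon_i\},\qquad\epsilon_i=\frac{|t_{j_i}-j_i|+|t_{j_i+\nu}-j_i-\nu|}\nu .
\]
The product of these lower bounds is at least $1-\sum_i\epsilon_i$, whose mean is at least $1-5q\ell^3/\nu=11/16$. Stirling's bound gives $e^{-(D+1)}(D+1)^D/D!\ge1/(e\sqrt{D+1})$. With Jensen's inequality, we obtain
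\[
\psi\ge\frac{(11/16)^2}{5eq\ell^2}\,f_*\nu^{2\ell}\ge\frac{f_*\nu^{2\ell}}{30q\ell^2}.
\]

Now let $u$ be equal to $1$ for one unit of time, then repeat the above pattern $L$ times, and then be equal to $1$ for one more unit of time. It vanishes after
\[
T_0=L(D+1)+2\le n_0 .
\]
As $u\ge0$, the matrix $\Phi_u$ and all states are entrywise nonnegative. We have $g_0(1)=1-e^{-1}$, hence $g_L(T_0-1)\ge(1-e^{-1})\psi^L$ and
\[
\int_0^{T_0}g_Lu\,dt\ge(1-e^{-1})^2\psi^L\ge\tfrac14\psi^L .
\]
Furthermore, $\|u\|^{2k+2}=(k\nu+2)^{k+1}\le e^{4/\nu}(k\nu)^{k+1}\le2(k\nu)^{k+1}$. Consequently,
\begin{equation}\label{lower}
g_Lu\ge0\qquad\text{and}\qquad\int_0^{T_0}g_Lu\,dt\ge\frac1{8k\nu}\Big(\frac{f_*}{30q\ell^2}\Big)^L\,\Gamma\,\|u\|^{2k+2}.
\end{equation}
By homogeneity, \eqref{lower} also holds for every positive multiple of this control. The estimates \eqref{upper} and \eqref{lower} differ by a factor that is polynomial in $q$ and $\ell$ per block, although a block reads one of $q^\ell$ words.

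\section{Lower bounds for MOR}\label{sec:low}

An \emph{instance of size $s$} of the subset sum problem is a list of integers $\xi_0,\dots,\xi_s$ with $\sum_i|\xi_i|<2^s$. It is \emph{solvable} if $\xi_0+\sum_{i=1}^s\epsilon_i\xi_i=0$ for some $\epsilon\in\{0,1\}^s$.

We fix $1\le\ell\le s$ and set $q=2^{\lceil s/\ell\rceil}$ and $h=qs$. We split the bits $\epsilon_1,\dots,\epsilon_s$ into $\ell$ groups of at most $\lceil s/\ell\rceil$ elements, so that a letter $w_i\in W$ specifies the bits of the $i$-th group. The coordinates of $\mathbb R^d$ are the pairs consisting of one of the first $sh^4$ primes $\pi$ and a residue modulo $\pi$. We choose the data of Section \ref{sec:out} as follows:
\begin{itemize}
\item $\alpha$ has the entry $1/(sh^4)$ at each pair $(\pi,\xi_0\bmod\pi)$ and is zero elsewhere;
\item $G_{i,w}$ is the permutation matrix that adds the partial sum selected by $w$ to each residue;
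\item $\beta$ is the indicator vector of the pairs $(\pi,0)$.
\end{itemize}
Then $f$ is the fraction of these primes that divide $\xi_0+\sum_i\epsilon_i\xi_i$. A non-zero integer of modulus less than $2^s$ has fewer than $s$ prime divisors. Thus,
\begin{equation}\label{gap}
f_*=1\ \text{ if the instance is solvable},\qquad f_*\le h^{-4}\ \text{ otherwise}.
\end{equation}
The $j$-th prime is at most $j^2$ for $j\ge2$, so $d\le h^{15}$. By \eqref{n0}, we have $n_0\le h^{20}L$ for $h\ge50$.

Next, let $J$ instances of size $s$ be given, and let $R\ge1$. We build the cascade of each instance and attach $R$ oscillators to it. With
\[
n=J(n_0+2R),\qquad\eta=\frac1{nT_0},\qquad\delta=\frac\eta{16n},\qquad\mu_j=-\delta+\mathrm ij\eta,
\]
the oscillators and the output are
\begin{equation}\label{osc}
\dot\zeta_j=\mu_j\zeta_j+g_L^{(i)}u\quad\text{for }(i-1)R<j\le iR,\qquad y=\sum_{j=1}^{JR}\operatorname{Re}\zeta_j .
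\end{equation}
Here, $g_L^{(i)}$ is the last state of the $i$-th cascade, and we say that $j$ \emph{belongs} to the $i$-th instance. Writing each $\zeta_j$ as two real states, we obtain a system \eqref{sys} of order $n$ with one input, one output and no noise. It is the sum of $J$ subsystems of order $n_0+2R$.

Its coefficients are fractions with numerators and denominators of modulus at most $16n^3$. In a suitable complex basis, $A$ is lower triangular with diagonal entries $-1$, $\mu_j$ and $\bar\mu_j$, and $N$ is strictly lower triangular. So the eigenvalues in \eqref{stab} are sums of two eigenvalues of $A$, and \eqref{stab} holds.

We abbreviate $\chi_\theta=\max_{t>0}t^{2k+1}e^{-\theta t^2}=\big(\frac{2k+1}{2e\theta}\big)^{k+1/2}$ and define
\[
\varepsilon_0=n\Big(\frac2{h^4}\Big)^L\frac{\Gamma\chi_\theta}{\sqrt{2\delta}},\qquad
\varepsilon_1=\frac1{261\,n\,(30h^2)^L}\,\frac{\Gamma\chi_{\theta'}}{\sqrt{2\delta}} .
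\]

\begin{lem}\label{key}
The system above has the following properties.
\begin{enumerate}
\item[(a)] Deleting the subsystems of any set of unsolvable instances gives a ROM with $\cE_\theta\le\varepsilon_0$.
\item[(b)] Let $j$ belong to a solvable instance. If a ROM has order at most $n$ and $\hat A$ has no eigenvalue within distance $\eta/4$ of $\mu_j$, then $\cE_{\theta'}\ge\varepsilon_1$.
\item[(c)] If $h\ge480$ and $(\theta'/\theta)^{2\ell}\le h$, then $\varepsilon_1\ge8^L\varepsilon_0/(261n^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Young's inequality, $\|\zeta_j\|_{L^2}\le(2\delta)^{-1/2}\|g_L^{(i)}u\|_{L^1}$. At most $n$ oscillators are deleted. We apply \eqref{upper} and \eqref{gap}, with $u$ extended by zero beyond $T$, and divide by $\|u\|e^{\theta\|u\|^2}$.

(b) If the ROM contains noise, then $\mathbb E\hat y$ is the output of the same ROM without the noise terms. By Jensen's inequality, its error is not larger. So we may assume that the ROM is deterministic.

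Let $j$ belong to the $i$-th instance. We apply the control from \eqref{lower} for this instance, scaled such that $\|u\|$ attains the maximum in $\chi_{\theta'}$. Since $j\eta T_0\le1$, $\delta T_0\le1$ and $g_L^{(i)}u\ge0$, we have
\[
\operatorname{Re}\zeta_j(T_0)\ge e^{-1}\cos(1)\int_0^{T_0}g_L^{(i)}u\,dt\ge\frac16\cdot\frac{\Gamma\|u\|^{2k+2}}{8n(30h^2)^L},
\]
where we used $k\nu\le n$ and $q\ell^2\le h^2$. After time $T_0$, the control is zero, so that
\[
y(T_0+t)-\hat y(T_0+t)=\tfrac12\sum_{j'=1}^{JR}\Big(\zeta_{j'}(T_0)e^{\mu_{j'}t}+\overline{\zeta_{j'}(T_0)}\,e^{\bar\mu_{j'}t}\Big)-\hat Ce^{\hat At}\hat x(T_0).
\]
Apart from $\mu_j$, at most $2n$ exponents occur, counted with multiplicity. All of them have distance at least $\eta/4=4n\delta$ from $\mu_j$. Lemma \ref{expsum} yields
\[
\|y-\hat y\|_{L^2(T_0,\infty)}\ge\frac{|\zeta_j(T_0)|}{2\sqrt{2\delta}}\Big(1+\frac1{2n}\Big)^{-2n}\ge\frac{|\zeta_j(T_0)|}{2e\sqrt{2\delta}} .
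\]
The claim follows by letting $T\to\infty$ in \eqref{err}, because $96e<261$.

(c) We have $\chi_\theta/\chi_{\theta'}=(\theta'/\theta)^{k+1/2}\le h^L$. Hence, $\varepsilon_1/\varepsilon_0\ge(h/60)^L/(261n^2)$.
\end{proof}

We can now prove the main result in a slightly stronger form.

\begin{thm}\label{main2}
Under the assumptions of Theorem \ref{main}, statements (i) and (ii) hold even if the algorithm only has to work for systems whose output is a homogeneous function of the control and whose coefficients have numerators and denominators of modulus at most $16n^3$.
\end{thm}

\begin{proof}
Suppose that an algorithm as in (i) or (ii) exists, where we put $a=0$ in case (ii). We use it to decide whether an instance of size $s$ is solvable. We fix an integer $\kappa\ge23/(1-a-b)$ and set
\[
\kappa_1=\lfloor a\kappa\rfloor+1,\qquad\kappa_2=\lfloor b\kappa\rfloor+1,\qquad L=h^{\kappa_2}.
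\]
In case (i), let $J=h^{\kappa_1}$ and $R=n_0$. In case (ii), let $J=1$ and $R=\lceil1/(1-c)\rceil n_0$. The number $\ell$ is chosen at the end of the proof, such that $(\theta'/\theta)^{2\ell}\le h$ for large $s$. Small instances are solved directly.

For large $s$, we have $n\le h^{21+\kappa_1+\kappa_2}\le h^\kappa$. Therefore, $L\ge n^b$ and $2^L\ge261n^2$, and in case (i) also $J>3n^a$. Lemma \ref{key}(c) gives
\begin{equation}\label{ratio}
\varepsilon_1\ge4^L\varepsilon_0,\qquad 2^{n^b}\le2^L .
\end{equation}

We begin with (ii). If the instance is unsolvable, then $\cE^*_\theta(0)\le\varepsilon_0$ by Lemma \ref{key}(a), so $\mathcal B\le2^L\varepsilon_0$. Suppose it is solvable. The choice of $R$ ensures $cn<2R$. A real matrix of order less than $2R$ has fewer than $R$ eigenvalues in the open upper half-plane. The $R$ closed discs of radius $\eta/4$ around the $\mu_j$ are disjoint and lie in this half-plane, so one of them contains no eigenvalue. Lemma \ref{key}(b) implies
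\[
\mathcal B\ge\cE^*_{\theta'}(\lfloor cn\rfloor)\ge4^L\varepsilon_0 .
\]
A rational number $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$ can be computed in time polynomial in $n$. The instance is solvable if and only if $\mathcal B>2^L\varepsilon$.

We turn to (i). We first show how to discard one of $J$ given instances such that, if any of them is solvable, a solvable one remains. We run the algorithm on the system \eqref{osc} with $r=3n_0$, which is the order of one subsystem. The resulting ROM has order at most
\[
3n_0n^a<Jn_0=JR\le n .
\]
We approximate the eigenvalues of $\hat A$ with accuracy $\eta/12$, which takes polynomial time \cite{Neff}. The $JR$ closed discs of radius $\eta/3$ around the $\mu_j$ are disjoint. So we find an index $j$ whose disc contains none of the approximations. Then no eigenvalue is within $\eta/4$ of $\mu_j$. We discard the instance to which $j$ belongs.

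This step can only fail if the discarded instance was the only solvable one. In that case, keeping its subsystem gives $\cE^*_\theta(r)\le\varepsilon_0$ by Lemma \ref{key}(a). By \eqref{ratio}, the computed ROM then satisfies $\cE_{\theta'}\le2^L\varepsilon_0<\varepsilon_1$, which contradicts Lemma \ref{key}(b).

Now we maintain a list of instances, starting with the given one. In round $i=1,\dots,s$, we replace every instance by the two obtained from fixing $\epsilon_i\in\{0,1\}$. That is, we replace $\xi_0$ by $\xi_0+\epsilon_i\xi_i$ and $\xi_i$ by $0$, which preserves the size. As long as the list has at least $J$ entries, we apply the discarding step to $J$ of them. At all times, the list contains a solvable instance if and only if the original one is solvable. After round $s$, it remains to check whether some entry has $\xi_0=0$. The algorithm has been called at most $sJ$ times.

In both cases, the total running time is at most $h^{C_0}$ for large $s$. The constant $C_0$ depends on $\kappa$ and on the algorithm, but not on $\ell$.

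If $\theta=\theta'$, we take $\ell=s$. Then $h=2s$, so the running time is polynomial and $\mathrm P=\mathrm{NP}$ by Lemma \ref{subset}.

If $\theta<\theta'$, we take for $\ell$ an arbitrary constant. Then $(\theta'/\theta)^{2\ell}\le h\le2^{2s/\ell}$ for large $s$, and the running time is $O(2^{2C_0s/\ell})$. For sufficiently large $\ell$, this contradicts ETH by Lemma \ref{subset}.
\end{proof}

The proof of (i) uses nothing about the computed ROM except its order and approximations of its poles. In particular, the ROM need not be stable or come from a projection. The result also does not depend on the details of the error measure.

\begin{rem}
Theorem \ref{main} holds in the following variants.
\begin{enumerate}
\item \emph{Bounded energy.} Let $\rho\ge\rho'>0$ be rational. Replace $\cE_\theta$ and $\cE_{\theta'}$ by the suprema of the unweighted relative error over $\|u\|_{L^2_T}\le\rho$ and $\|u\|_{L^2_T}\le\rho'$, respectively. In the proof, $\chi_\theta$ and $\chi_{\theta'}$ become $\rho^{2k+1}$ and $\rho'^{\,2k+1}$, and $\theta'/\theta$ becomes $(\rho/\rho')^2$.
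\item \emph{Pointwise errors.} Measure the output in $L^\infty$, as in \cite{Red21}. In Lemma \ref{key}(a), use $|\zeta_j(t)|\le\|g_L^{(i)}u\|_{L^1}$. In (b), apply Lemma \ref{expsum} to the error multiplied by $e^{-\delta t}$. The factor $(2\delta)^{-1/2}$ disappears from $\varepsilon_0$ and $\varepsilon_1$, and $261$ becomes another absolute constant.
\item \emph{Observable systems.} To meet the assumption $Q>0$ of \cite{Red20}, factor out the largest subspace of $\ker C$ that is invariant under $A$ and $N$. This takes polynomial time and preserves the output and \eqref{stab}. The order does not increase, which only strengthens the assumed guarantees. In case (i), it stays above $r$ because all oscillators are observable.
\end{enumerate}
\end{rem}

\section{Choice of the reachability Gramian}\label{sec:gram}

Within the framework of \cite{Red20}, the bound \eqref{redbound} can be lowered by a good choice of $P$. We write $\mathcal X$ for the set of all $X=P^{-1}$ allowed in \eqref{gram}. This set is convex, and it is non-empty by \eqref{stab}, see \cite{Red20}. Nevertheless, the best element is hard to find, even if a single state is truncated.

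\begin{thm}\label{besthard}
Let $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\inf_P\tau_{n-1}(P)$ within the factor $c$ for all rational systems with \eqref{stab} and $Q>0$, where the numbers of inputs, outputs and noise components are arbitrary. This remains true under either of the restrictions $H_i=0$ and $N_k=0$.
\end{thm}

\begin{proof}
Let $a_1,\dots,a_m$ and $\omega$ be as in Lemma \ref{width}, and let $\mu\ge\max_k\|a_k\|_2\ge\omega$ be rational. With the unit vectors $e_k\in\mathbb R^m$, we set $H_i=0$ and
\[
A=-I,\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad N_k=\begin{bmatrix}0&0\\a_ke_k^T&0\end{bmatrix},\qquad C=\begin{bmatrix}\mu I_m&0\\0&I_d\end{bmatrix}.
\]
Condition \eqref{stab} holds, and $Q=\diag(Q_1,\frac12I)$ with $Q_1\ge\frac12\mu^2I$. We have $\tau_{n-1}=\sigma_n$ and $\sigma_n^{-2}=\lambda_{\max}(Q^{-1/2}XQ^{-1/2})$.

For $X\in\mathcal X$, the left upper block of the inequality in \eqref{gram} reads
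\[
(X_{11}-I)^2+\diag\big(a_1^TX_{22}a_1,\dots,a_m^TX_{22}a_m\big)\le I .
\]
Hence, $X_{11}\le2I$ and $a_k^TX_{22}a_k\le1$ for all $k$. Testing with a leading eigenvector of $X_{22}$ gives $\lambda_{\max}(X_{22})\le\omega^{-2}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So $\sigma_n^{-2}\le4\mu^{-2}+2\omega^{-2}\le6\omega^{-2}$.

Conversely, let the unit vector $z$ attain $\omega$. For $0<\epsilon<1$, the matrix
\[
X=\diag\big(I,\ (1-\epsilon)\omega^{-2}zz^T+\epsilon\mu^{-2}I\big)
\]
lies in $\mathcal X$ and gives $\sigma_n^{-2}\ge2(1-\epsilon)\omega^{-2}$. Therefore,
\[
\omega/\sqrt6\le\inf_P\tau_{n-1}(P)\le\omega/\sqrt2,
\]
and Lemma \ref{width} applies. Using the matrices $N_k$ as coefficients of independent standard Wiener processes instead leaves $\cL$ unchanged. This proves the case $N_k=0$.
\end{proof}

In contrast to Theorem \ref{main}, the loss here is at most polynomial. We call the system \emph{reachable} if the solution $P_1$ of the adjoint equation $\cL^*(P_1)=-BB^T$ is positive definite. Minimizing $\det P$ amounts to the convex problem of maximizing $\log\det X$ over $\mathcal X$. The next proof combines the optimality condition of this problem \cite{VBW} with the Schur complement argument known from $\mathcal H_\infty$ model reduction \cite{XC}.

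\begin{thm}\label{mindet}
Let the system be reachable and satisfy \eqref{stab}. Then there is a reachability Gramian $P_*$ of minimal determinant, and the following holds for all $r<n$.
\begin{enumerate}
\item[(i)] $\tau_r(P_*)\le\sqrt n\,\tau_r(P)$ for every reachability Gramian $P$.
\item[(ii)] Let $N_k=0$ and let $M$ be a standard Wiener process. If a mean square asymptotically stable linear ROM of order $r$ has an $L^2$-error gain less than $\gamma$ over all adapted controls, then $\tau_r(P_*)\le\sqrt{n(n-r)}\,\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\mathcal X$ were unbounded, a limit point of $X/\|X\|$ would be a non-zero $X_0\ge0$ with $X_0B=0$ and $\cL(X_0)\le0$. Then $\tr(P_1\cL(X_0))=-\tr(B^TX_0B)=0$, so $\cL(X_0)=0$, which contradicts \eqref{stab}. Thus, the determinant attains its maximum on the closure of $\mathcal X$, necessarily at some $P_*^{-1}\in\mathcal X$. Differentiating $\log\det$ towards $X\in\mathcal X$ gives
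\begin{equation}\label{john}
\tr(P_*X)\le n .
\end{equation}
In particular, $P_*\le nP$, which proves (i).

For (ii), we apply Lemma \ref{brl} to the error system with state $(x,\hat x)$. We partition $Z$ accordingly and set $Y=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}>0$. The left upper block of \eqref{brleq} gives $\cL(Z_{11})\le-C^TC$, so $Q\le Z_{11}$.

Next, we evaluate \eqref{brleq} at a vector $(x,-Z_{22}^{-1}Z_{21}x)$, which $Z$ maps to $(Yx,0)$. Using $Z\ge\diag(Y,0)$ in the noise terms, we obtain $\cL(Y)+\gamma^{-2}YBB^TY\le0$. Hence, $X=\gamma^{-2}Y$ lies in $\mathcal X$, and $Q$ is bounded above by $\gamma^2X$ plus a matrix of rank at most $r$. Weyl's inequality and \eqref{john} yield $\sum_{i>r}\sigma_i(P_*)^2\le n\gamma^2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

In the situation of (ii), with $Q>0$ and $\sigma_r>\sigma_{r+1}$, the error gain of BT is at most $2\tau_r$ for adapted controls \cite{BDR}. So BT with $P_*$ is optimal up to the factor $2n$, as in the deterministic linear theory. The Gramians \eqref{gram} treat the bilinear term exactly like a noise term, but Theorem \ref{main} shows that the two reduction problems are very different.

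\section{Conclusions}

We studied how far the $L^2$-error bound for BT of stochastic bilinear systems can be improved by efficient methods. Unless $\mathrm P=\mathrm{NP}$, neither a ROM nor an error bound computed in polynomial time is optimal up to the factor $2^{n^b}$ for any $b<1$. Under ETH, a larger constant in the exponential weight does not change this. The best reachability Gramian is hard to approximate within constant factors, while for reachable systems the Gramian of minimal determinant loses at most $\sqrt n$.

These are worst-case statements. The systems in Section \ref{sec:low} have a high Volterra degree and lightly damped modes, so our results do not exclude nearly optimal methods for special classes, such as discretized parabolic equations. We also do not know whether a factor $2^{O(n)}$ is attainable in polynomial time.

\appendix
\section{Supporting Lemmas}

We collect four known results. The first is a form of the classical formula for the distance of an exponential from a span of exponentials, and we include its short proof.

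\begin{lem}\label{expsum}
Let $g(t)=c\,e^{\mu t}+g_1(t)$ with $\operatorname{Re}\mu=-\delta<0$. Suppose that $g_1$ is an exponential polynomial with at most $m$ exponents, counted with multiplicity, all at distance at least $\Delta>0$ from $\mu$. Then
\[
\|g\|_{L^2(0,\infty)}\ge\frac{|c|}{\sqrt{2\delta}}\Big(1+\frac{2\delta}\Delta\Big)^{-m}.
\]
\end{lem}

\begin{proof}
We may assume $g\in L^2$. Then the poles $\lambda_j$ of the Laplace transform of $g_1$ lie in $\mathbb C_-$. The function $\Theta(z)=\prod_j(z-\lambda_j)/(z+\bar\lambda_j)$ has modulus one on the imaginary axis. Its product with the Laplace transform of $g$ equals $c\,\Theta(\mu)/(z-\mu)$ plus a strictly proper rational function with poles in the open right half-plane. These two terms are orthogonal in $L^2(\mathrm i\mathbb R)$. By Plancherel's theorem, $\|g\|_{L^2}\ge|c\,\Theta(\mu)|/\sqrt{2\delta}$. It remains to note that $|\mu+\bar\lambda_j|\le|\mu-\lambda_j|+2\delta$.
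\end{proof}

\begin{lem}\label{subset}
Deciding whether an instance of size $s$ is solvable is NP-complete. Under ETH, there is a $c_1>0$ such that it cannot be done in time $O(2^{c_1s})$.
\end{lem}

\begin{proof}
The reduction in \cite[Section 34.5.5]{CLRS} maps a 3-SAT formula with $s'$ variables and clauses in total to $O(s')$ numbers with $O(s')$ digits. Adding zeros gives an instance of size $O(s')$. By the sparsification lemma \cite{IPZ}, ETH also holds with respect to $s'$.
\end{proof}

\begin{lem}\label{width}
Unless $\mathrm P=\mathrm{NP}$, the number $\omega=\min_{\|z\|_2=1}\max_k|a_k^Tz|$ cannot be approximated in polynomial time within any constant factor, given vectors $a_1,\dots,a_m\in\mathbb Q^d$ that span $\mathbb R^d$.
\end{lem}

\begin{proof}
If the $a_k$ are the differences of the points of a finite set, then $\omega$ is the width of this set. Its inapproximability is due to Brieden \cite{Bri}, see also \cite{VVYZ}.
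\end{proof}

\begin{lem}[Stochastic bounded real lemma]\label{brl}
Let $N_k=0$, let $M$ be a standard Wiener process, and let \eqref{stab} hold. If the gain of $u\mapsto y$ on the adapted processes in $L^2(\Omega\times(0,\infty))$ is less than $\gamma$, then there is a $Z>0$ with
\begin{equation}\label{brleq}
\cL(Z)+C^TC+\gamma^{-2}ZBB^TZ<0 .
\end{equation}
\end{lem}

\begin{proof}
See \cite{HP} and \cite[Chapter 2]{Damm}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BH} S.~Becker and C.~Hartmann. Infinite-dimensional bilinear and stochastic balanced truncation with error bounds. arXiv:1806.05322, 2018.

\bibitem{BB} P.~Benner and T.~Breiten. Interpolation-based $\mathcal H_2$-model reduction of bilinear control systems. \emph{SIAM J. Matrix Anal. Appl.}, 33:859--885, 2012.

\bibitem{BDR} P.~Benner, T.~Damm, and Y.~R. Rodriguez Cruz. Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems. \emph{IEEE Trans. Automat. Control}, 62:782--791, 2017.

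\bibitem{Bri} A.~Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.}, 28:201--209, 2002.

\bibitem{CLRS} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein. \emph{Introduction to Algorithms}. MIT Press, third edition, 2009.

\bibitem{Damm} T.~Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.

\bibitem{Enns} D.~F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conf. Decision and Control}, pages 127--132, 1984.

\bibitem{Frei} R.~Freivalds. Probabilistic machines can use less running time. In \emph{Proc. IFIP Congress}, pages 839--842, 1977.

\bibitem{Glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 39:1115--1193, 1984.

\bibitem{GO} L.~Gurvits and A.~Olshevsky. On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. \emph{IEEE Trans. Automat. Control}, 54:337--341, 2009.

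\bibitem{HP} D.~Hinrichsen and A.~J. Pritchard. Stochastic $H^\infty$. \emph{SIAM J. Control Optim.}, 36:1504--1538, 1998.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{LP} R.~B. Lyngs{\o} and C.~N.~S. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. \emph{J. Comput. System Sci.}, 65:545--569, 2002.

\bibitem{Neff} C.~A. Neff. Specified precision polynomial root isolation is in NC. \emph{J. Comput. System Sci.}, 48:429--463, 1994.

\bibitem{Ogi} M.~Ogihara. Polynomial-time membership comparable sets. \emph{SIAM J. Comput.}, 24:1068--1081, 1995.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.}, 12:441--450, 1987.

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{Proc. 21st ACM-SIAM Symp. Discrete Algorithms}, pages 1065--1075, 2010.

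\bibitem{Red18} M.~Redmann. Type II balanced truncation for deterministic bilinear control systems. arXiv:1709.05655, 2017.

\bibitem{Red20} M.~Redmann. Energy estimates and model order reduction for stochastic bilinear systems. arXiv:1804.01857, 2018.

\bibitem{Red21} M.~Redmann. Bilinear systems -- A new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties. arXiv:1910.14427, 2019.

\bibitem{Red26} M.~Redmann. Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction. arXiv:2607.07841, 2026.

\bibitem{RPD} M.~Redmann and I.~Pontes Duff. Model order reduction for bilinear systems with non-zero initial states -- different approaches with error bounds. arXiv:2107.04269, 2021.

\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. \emph{Math. Control Signals Systems}, 10:31--40, 1997.

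\bibitem{Sw} Uniform stability of continuous-time switched linear systems is undecidable. Preprint, arXiv:2612.44214.

\bibitem{VBW} L.~Vandenberghe, S.~Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 19:499--533, 1998.

\bibitem{VVYZ} K.~Varadarajan, S.~Venkatesh, Y.~Ye, and J.~Zhang. Approximating the radii of point sets. \emph{SIAM J. Comput.}, 36:1764--1776, 2007.

\bibitem{XC} S.~Xu and T.~Chen. $H_\infty$ model reduction in the stochastic framework. \emph{SIAM J. Control Optim.}, 42:1293--1309, 2003.

\end{thebibliography}
\end{document}
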